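\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\PP}{\mathbf{PP}}
\newcommand{\TPP}{\mathbf{TPP}}
\newcommand{\NTPP}{\mathbf{NTPP}}
\newcommand{\PON}{\mathbf{PON}}
\newcommand{\POD}{\mathbf{POD}}
\newcommand{\PODY}{\mathbf{PODY}}
\newcommand{\PODZ}{\mathbf{PODZ}}
\newcommand{\EC}{\mathbf{EC}}
\newcommand{\ECN}{\mathbf{ECN}}
\newcommand{\ECD}{\mathbf{ECD}}
\newcommand{\DC}{\mathbf{DC}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\bf Arcs of a circle and the\\ complemented closed disk algebra}
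\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Li, Li and Ying: the closed
disks of the plane and the closures of their complements, with nonempty
intersection as contact, represent the relation algebra of the RCC11
composition table. The line through the centres of two such regions, closed
up by a point at infinity, meets them in two arcs of a circle. The RCC11
relation between two arcs determines the pair up to homeomorphism, so an
entry of the table holds extensionally as soon as one triple of arcs
exhibits it. Up to complementation and order, the triples needed are rings
and chains of three arcs, together with a trivial triple for the identity.
\end{abstract}

\section{Introduction}

Composition tables are a basic tool of qualitative spatial reasoning, and
in particular of the Region Connection Calculus (RCC) \cite{RCC92}. An entry
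$\bQ$ in the cell of $\bR$ and $\bS$ can be read in two ways. The weak
reading says that some regions $a,b,c$ satisfy $a\bR b$, $b\bS c$ and
$a\bQ c$. The \emph{extensional} reading says that a suitable $b$ exists for
every pair with $a\bQ c$. A representation of the table as an algebra of
binary relations requires the second reading.

For the RCC8 table, the closed disks of the plane form an extensional model
\cite{DUN}. To accommodate complements, D\"untsch \cite{DUN} refined RCC8 to
eleven relations. He noted that their table defines a relation algebra, for
which no representation was then known. Li, Li and Ying
\cite[Theorem 6.2]{LLY} showed that the closed disks together with their
complements provide one. Their proof uses dual operations to reduce the
table to fifteen cells. Three are treated by distinguishing disks from
complements. The other twelve are referred to the elementary geometry of
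circles, with figures for ten entries and the remark that 61 others are
similar. Li and Li \cite{LL06} later studied representations of the same
algebra on less restrictive domains.\footnote{We have not consulted the full
text of \cite{LL06}; our comparison of proofs is with \cite{LLY}.} The eleven
relations also occur between disk-like regions on a sphere \cite{E05}.

In the present paper we prove the theorem of \cite{LLY} without constructing
tangent circles. We look for $b$ only among the regions centred on the line
through the centres of $a$ and $c$. These regions behave like arcs of a
circle, and for arcs the weak and the extensional readings coincide. It then
suffices to write down a few triples of arcs with integer endpoints.

Several ingredients come from earlier work. The use of dual operations to
shrink the table is taken from \cite{LLY}. Relations between arcs have been
studied in temporal reasoning by Hornsby, Egenhofer and Hayes \cite{HEH99}
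and by Balbiani and Osmani \cite{BO00}, who distinguish sixteen of them. Our
Lemma~\ref{lem:hom} is their classification with mirror images identified.
It is also a classical fact that the orbits of a permutation group on pairs
compose extensionally. Our contribution is the passage from disks to arcs
and the derivation of the table from rings and chains.

Section 2 fixes the relations, and Section 3 recalls the table and reduces
it to two small blocks. Section 4 proves the representation theorem, and
Section 5 concludes. No result of \cite{LLY} is assumed.

\section{Contact relation algebras}

For binary relations on a set $U$, we write $\circ$ for composition, $^\sim$
for converse, $-$ for complement or difference, and $1'$ for the identity.
The \emph{contact relation algebra} of a contact relation $\bC$ on $U$ is the
algebra of relations that $\bC$ generates under these and the Boolean
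operations. The RCC11 relations are obtained from $\bC$ by the following
formulas \cite{DUN,LLY}, where $\sharp=-(\bP\cup\bP^\sim)$:
\begin{equation}\label{eq:def}
\begin{aligned}
\DC&=-\bC, & \bP&=-(\bC\circ\DC),\\
1'&=\bP\cap\bP^\sim, & \PP&=\bP-1',\\
\bV&=-(\bP\circ\bP^\sim), & \bO&=\bP^\sim\circ\bP,\\
\EC&=\bC-\bO, & \ECD&=\bV-\bO,\\
\ECN&=\EC-\ECD, & \TPP&=\PP\cap(\EC\circ\EC),\\
\NTPP&=\PP-\TPP, & \PON&=(\bO\cap\sharp)-\bV,\\
\POD&=\bO\cap\sharp\cap\bV, & \PODZ&=\ECD\circ\NTPP,\\
\PODY&=\POD-\PODZ.
\end{aligned}
\end{equation}
It is easier to begin with topological definitions. We check in
Theorem~\ref{thm:main} that the two agree for disks and their complements.

Let $X$ be a connected space. A \emph{region} is a regular closed set other
than $\emptyset$ and $X$, and its \emph{complement} is the region
$x'=X\setminus x^\circ$. Complementation is an involution which reverses
inclusion, and $\partial x'=\partial x\neq\emptyset$. A \emph{domain} is a
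nonempty set of regions closed under complementation.

On a domain, put $x\,\ECD\,y$ if $x=y'$. For $x\notin\{y,y'\}$, define eight
relations by the following scheme, in which $\subset$ is proper inclusion,
and put $x\,\PON\,y$ if none of the four inclusions holds.
\[
\begin{array}{c|cccc}
 & x\subset y & y\subset x & x\subset y' & y'\subset x\\ \hline
\partial x\cap\partial y\neq\emptyset & \TPP & \TPP^\sim & \ECN & \PODY\\
\partial x\cap\partial y=\emptyset & \NTPP & \NTPP^\sim & \DC & \PODZ
\end{array}
\]
Any two of these inclusions would together give $x=y$, or $x=y'$, or
$z\subseteq z'$ for some region $z$. The last is impossible because
$z^\circ\ne\emptyset$. With $1'$, we therefore have eleven jointly exhaustive
and pairwise disjoint relations. Apart from the two displayed pairs of
converses, they are symmetric. Note that $x\,\DC\,y$ holds exactly when
$x\subseteq(y')^\circ$, that is, when $x\cap y=\emptyset$.

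\section{Dual relations and the RCC11 table}

Let $\mathfrak A$ be the relation algebra determined by the RCC11 table of
\cite{DUN}, which is reproduced in \cite[Table 6]{LLY}.\footnote{In that
reproduction the cell $\TPP^\sim\circ\ECN$ shows $\PODZ$ in place of $\ECN$.
By \eqref{eq:dual} it must equal the cell $\PODY\circ\TPP^\sim$, which is
printed correctly.} Its atoms bear the eleven names above, with the same
converses. Put $\be=\ECD$ and
\[
\cE=\{\DC,\ECN,\PON\}.
\]
We need two parts of the table. The first comes from the row and column of
$\be$:
\begin{equation}\label{eq:dual}
\begin{gathered}
\be\circ\be=1',\qquad \be\circ\PON=\PON\circ\be=\PON,\\[1mm]
\begin{array}{c|ccc}
\bR & \bR\circ\be & \be\circ\bR & \be\circ\bR\circ\be\\ \hline
\ECN & \TPP & \TPP^\sim & \PODY\\
\DC & \NTPP & \NTPP^\sim & \PODZ
\end{array}
\end{gathered}
\end{equation}
These equations also hold on every domain, directly from the definitions,
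since $x(\bR\circ\be)y$ means $x\bR y'$ and $x(\be\circ\bR)y$ means $x'\bR y$.
The second part consists of the two blocks in Table~\ref{tab:core}.

\begin{table}[ht]\centering
\begin{tabular}{|c|c|c|}\hline
$\circ$ & $\TPP$ & $\NTPP$\\ \hline
$\TPP$ & $\TPP,\NTPP$ & $\NTPP$\\
$\NTPP$ & $\NTPP$ & $\NTPP$\\ \hline
\end{tabular}

\medskip
\begin{tabular}{|c|c|c|c|}\hline
$\circ$ & $\DC$ & $\ECN$ & $\PON$\\ \hline
$\DC$ & $\cE,1',\PP,\PP^\sim$ & $\cE,\PP$ & $\cE,\PP$\\
$\ECN$ & $\cE,\PP^\sim$ & $\cE,1',\TPP,\TPP^\sim$ & $\cE,\PP$\\
$\PON$ & $\cE,\PP^\sim$ & $\cE,\PP^\sim$ & all eleven\\ \hline
\end{tabular}
\caption{\label{tab:core}Two blocks of the RCC11 table. Each cell is the union
of the relations listed, and $\PP$ stands for $\TPP,\NTPP$.}
\end{table}

\begin{lemma}\label{lem:reduce}
If the equations of Table~\ref{tab:core} hold on a domain, then all
equations of the RCC11 table hold on it.
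\end{lemma}

\begin{proof}
We compute the product of any two atoms from \eqref{eq:dual} and
Table~\ref{tab:core}, using only laws valid both in $\mathfrak A$ and for
binary relations. By \eqref{eq:dual}, every atom comes from a member of
$\cE\cup\{1'\}$ by optional factors $\be$ on the left and right, and
multiplication by $\be$ permutes the atoms in a known way. So it suffices to
know $\bR\circ\bS$ and $\bR\circ\be\circ\bS$ for $\bR,\bS\in\cE$. The first
is in the lower block. The second equals the first if $\bR$ or $\bS$ is
$\PON$. Otherwise it is $\bigl((\bR\circ\be)\circ(\bS\circ\be)\bigr)\circ\be$,
which the upper block determines.
\end{proof}

\section{Complemented closed disk algebra}

Let $D$ be the domain consisting of the closed disks of positive radius in
$\mathbb R^2$ and their complements. For $x,y\in D$, put $x\bC y$ if
$x\cap y\neq\emptyset$. The \emph{complemented closed disk algebra}
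$\mathcal L$ is the algebra of relations on $D$ generated by $\bC$.

We say that a triple of regions $(a,b,c)$ \emph{realizes} the triad
$\langle\bR,\bQ,\bS\rangle$ if $a\bR b$, $b\bS c$ and $a\bQ c$.

\subsection{From disks to arcs}

The closed arcs of the circle $\Gamma=\mathbb R\cup\{\infty\}$ with two
distinct endpoints also form a domain. We write $[u,v]$ for the arc running
upwards from $u$ to $v$; it passes through $\infty$ if $u>v$.

Let $\ell$ be a line in the plane, identified isometrically with
$\mathbb R$. Let $D_\ell$ consist of the regions in $D$ whose boundary circle
is centred on $\ell$. For $x\in D_\ell$, let $\hat x$ be the closure of
$x\cap\ell$ in $\Gamma$. The map $x\mapsto\hat x$ commutes with
complementation, and it is a bijection from $D_\ell$ onto the arcs not having
$\infty$ as an endpoint.

\begin{lemma}\label{lem:trace}
For $x,y\in D_\ell$, the pairs $(x,y)$ and $(\hat x,\hat y)$ stand in the
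same RCC11 relation.
\end{lemma}

\begin{proof}
By \eqref{eq:dual} we may assume that $x$ and $y$ are disks, with radii $r,s$
and centres at distance $d$. Then $y'\subseteq x$ is false, and
\[
x\subseteq y\Leftrightarrow d\le s-r,\qquad
y\subseteq x\Leftrightarrow d\le r-s,\qquad
x\subseteq y'\Leftrightarrow d\ge r+s.
\]
When one of these inclusions holds, the boundaries meet exactly in the case
of equality. The same criteria apply to the intervals $\hat x$ and $\hat y$.
\end{proof}

\begin{lemma}\label{lem:hom}
If two pairs of arcs stand in the same RCC11 relation $\bQ$, then a
homeomorphism of $\Gamma$ takes the first pair to the second.
\end{lemma}

\begin{proof}
Homeomorphisms commute with complementation, so by \eqref{eq:dual} we may
assume $\bQ\in\cE\cup\{1'\}$. If $a\bQ c$, the endpoints of $a$ and $c$ cut
$\Gamma$ into pieces. Read in a suitable direction, and labelled by the arcs
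that contain them, the pieces are:
\[
\begin{array}{ll}
1': & \text{both, neither};\\
\DC: & a,\ \text{neither},\ c,\ \text{neither};\\
\ECN: & a,\ c,\ \text{neither};\\
\PON: & a,\ \text{both},\ c,\ \text{neither}.
\end{array}
\]
For $\ECN$, only one endpoint is shared because $c\neq a'$. For $\PON$,
suppose both endpoints of $c$ lay in $a$. The connected set
$\Gamma\setminus a$ would then miss $\partial c$, giving $a'\subseteq c$ or
$a'\subseteq c'$, which is excluded. Likewise they do not both lie in $a'$,
so the four endpoints are distinct and alternate.

The list depends only on $\bQ$. Map each piece for the first pair
homeomorphically onto the corresponding piece for the second, respecting the
chosen directions.
\end{proof}

\begin{prop}\label{prop:one}
If some triple of arcs realizes $\langle\bR,\bQ,\bS\rangle$, then
$\bQ\subseteq\bR\circ\bS$ on $D$.
\end{prop}

\begin{proof}
Let $a\bQ c$ in $D$, and choose a line $\ell$ containing the centres of
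$\partial a$ and $\partial c$. Homeomorphisms preserve the eleven relations.
So by Lemmas~\ref{lem:trace} and~\ref{lem:hom}, the given triple can be
carried to a triple $(\hat a,\beta,\hat c)$ realizing the same triad.

If $\infty$ is an endpoint of $\beta$, move it by a homeomorphism supported
in a small open arc containing no other endpoint of the three arcs. This
preserves $\hat a$ and $\hat c$, whose endpoints are finite. We may thus
assume $\beta=\hat b$ with $b\in D_\ell$. Lemma~\ref{lem:trace} now gives
$a\bR b$ and $b\bS c$.
\end{proof}

\subsection{Rings and chains}

\begin{lemma}\label{lem:ring}
Arcs realize every triad $\langle\bR,\bQ,\bS\rangle$ with
$\bR,\bQ,\bS\in\cE$.
\end{lemma}

\begin{proof}
Take the ring of three arcs
\[
[0,4+i],\qquad [4,8+j],\qquad [8,k],\qquad\text{where } i,j,k\in\{-1,0,1\}.
\]
Each parameter governs one of the three pairs, and the values $-1,0,1$ give
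$\DC,\ECN,\PON$ respectively.
\end{proof}

\begin{lemma}\label{lem:chain}
In any domain, a chain $x\subset y\subset z$ realizes either
$\langle\TPP,\TPP,\TPP\rangle$ or a triad $\langle\bR,\NTPP,\bS\rangle$ with
$\bR,\bS\in\{\TPP,\NTPP\}$. Arcs realize all five of these triads.
\end{lemma}

\begin{proof}
A point of $\partial x\cap\partial z$ lies in $y$ but not in
$y^\circ\subseteq z^\circ$, and so lies on $\partial y$. This proves the first
statement. For the second, take $[0,1]\subset[0,2]\subset[0,3]$ and
\[
[i,2]\subset[0,3]\subset[-1,3+j],\qquad\text{where } i,j\in\{0,1\}.\qedhere
\]
\end{proof}

\subsection{The composition on $D$}

\begin{prop}\label{prop:table}
The equations of Table~\ref{tab:core} hold on $D$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:one}, $\bQ$ is contained in $\bR\circ\bS$ if arcs
realize $\langle\bR,\bQ,\bS\rangle$. It is disjoint from $\bR\circ\bS$ if no
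triple in $D$ does. The upper block therefore follows from
Lemma~\ref{lem:chain}. For the lower block, let $\bR,\bS\in\cE$, and recall
that both are symmetric.

(1) $\bQ\in\cE$. By Lemma~\ref{lem:ring}, $\bQ$ occurs in every cell.

(2) $\bQ=1'$. This forces $\bR=\bS$, and then any arcs with $a\bR b$ give a
realizing triple $(a,b,a)$.

(3) $\bQ\in\{\TPP,\NTPP\}$. If $\bS=\PON$, take a ring $(a,b,c)$ realizing
$\langle\bR,\bQ\circ\be,\PON\rangle$. Then $(a,b,c')$ realizes
$\langle\bR,\bQ,\PON\rangle$. If $\bS\ne\PON$, then $(a,b,c)$ realizes
$\langle\bR,\bQ,\bS\rangle$ exactly when $(a,c,b')$ is a chain realizing
$\langle\bQ,\bR\circ\be,\bS\circ\be\rangle$. By Lemma~\ref{lem:chain}, arcs
achieve this if $\bR=\DC$, or if $\bR=\bS=\ECN$ and $\bQ=\TPP$, and it is
impossible otherwise. So $\TPP$ and $\NTPP$ occur throughout column $\PON$
and row $\DC$, and the only further occurrence is $\TPP$ in $\ECN\circ\ECN$.

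(4) $\bQ\in\{\TPP^\sim,\NTPP^\sim\}$. Since $(\bR\circ\bS)^\sim=\bS\circ\bR$,
this is (3) with rows and columns exchanged.

(5) $\bQ\in\{\ECD,\PODY,\PODZ\}$. A realizing triple has $c'\subseteq a$. If
$\bR\neq\PON$, then $c'\subseteq a\subset b'$, so $b\subset c$, contrary to
$\bS\in\cE$. By symmetry $\bS\neq\PON$ is impossible too. Finally,
$\bQ\circ\be\in\{1',\TPP^\sim,\NTPP^\sim\}$ is contained in $\PON\circ\PON$ by
(2) and (4). Hence $\bQ\subseteq\PON\circ\PON\circ\be=\PON\circ\PON$.

These are exactly the entries of the lower block.
\end{proof}

\begin{thm}[Li, Li and Ying]\label{thm:main}
On $D$, the formulas \eqref{eq:def} define the eleven topological relations
of Section 2. These relations are the atoms of $\mathcal L$, and they compose
according to the RCC11 table. Thus $\mathcal L$ is a representation of
$\mathfrak A$.
\end{thm}

\begin{proof}
The eleven topological relations partition $D\times D$, and they are nonempty
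by Lemmas~\ref{lem:trace} and~\ref{lem:ring} and by \eqref{eq:dual}. By
Proposition~\ref{prop:table} and Lemma~\ref{lem:reduce}, their unions form an
algebra of relations isomorphic to $\mathfrak A$. This algebra contains
$\bC=-\DC$, and hence contains $\mathcal L$. The reverse inclusion follows
once we show that \eqref{eq:def} returns the eleven relations.

Table~\ref{tab:core} shows that $x(\DC\circ\DC)y$ holds exactly when
$x'\not\subseteq y$. So if $x\not\subseteq y$, then $(x,y)$ lies in
\[
\be\circ\DC\circ\DC=\NTPP^\sim\circ\DC\subseteq\bC\circ\DC.
\]
If $x\subseteq y$, then clearly $(x,y)\notin\bC\circ\DC$. Thus $\bP$ is
inclusion.

Next, $\bP\circ\bP^\sim$ contains $\NTPP\circ\NTPP^\sim=\DC\circ\DC$. It
contains no pair with $x'\subseteq y$, since $x,y\subseteq z$ would then give
$z'\subseteq x'\subseteq y\subseteq z$. Using also
$\bO=\be\circ\bP\circ\bP^\sim\circ\be$, we obtain
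\[
\bV=\ECD\cup\PODY\cup\PODZ,\qquad \bO=-(\ECD\cup\ECN\cup\DC).
\]
Consequently $\EC=\ECD\cup\ECN$, and
\[
\EC\circ\EC=1'\cup\TPP\cup\TPP^\sim\cup(\ECN\circ\ECN)
\]
contains $\TPP$ and misses $\NTPP$. The formula for $\PODZ$ holds by
\eqref{eq:dual}. The remaining formulas are Boolean combinations of relations
already identified, and give the stated values by substitution.
\end{proof}

\begin{remark}\rm
The shape of a disk enters only through the map $x\mapsto\hat x$ and
Lemma~\ref{lem:trace}, and the criteria in that lemma hold for balls in every
dimension. So Theorem~\ref{thm:main} holds, with the same proof, for the
closed balls of $\mathbb R^n$ and their complements for every $n\ge1$. It also
holds for the arcs of $\Gamma$, where Proposition~\ref{prop:one} follows from
Lemma~\ref{lem:hom} alone.
\end{remark}

\section{Summary and outlook}

We have derived the representation of the RCC11 algebra by disks and their
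complements from the geometry of arcs. Any two regions of $D$ lie in a
subdomain $D_\ell$ that behaves like the arcs of a circle, and on arcs the
eleven relations are the orbits of the homeomorphism group on pairs. This
accounts for extensionality, while rings and chains account for the entries
of the table.

Proposition~\ref{prop:one} uses only that every pair of regions lies in such
a copy of the arcs. It would be interesting to know which other domains of
regions have this property.

\end{document}
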